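\documentclass[11pt,letterpaper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage[ruled,algo2e,linesnumbered,noend]{algorithm2e}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mA}{\mathbf{A}}
\newcommand{\mI}{\mathbf{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\opt}{\mathrm{OPT}}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator*{\avg}{avg}

\title{A Simple Randomized Two-Party Protocol for Minimum Cost Flow\\ with Near-Linear Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}

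\begin{document}

\maketitle

\begin{abstract}
Two parties each hold some of the edges of a directed graph on $n$ vertices and want to compute a \textbf{minimum cost flow}. For polynomially bounded integer data, Gholizadeh and Jiang, and independently van den Brand, Song and Weng, showed that $\tO(n^{1.5})$ bits of communication suffice. Both proofs simulate an interior-point method based on Lewis weights. We give a short, self-contained proof, which also lowers $n^{1.5}$ to $n$.

With shared randomness and unlimited local computation, each party learns its own part of the following solutions with high probability.
\begin{enumerate}
\item A feasible \textbf{linear program with two-sided constraints}, having $n$ equations, $m$ variables, $L$-bit entries and at most $k$ non-zeros per variable, is solved to any constant additive error with $\tO(n(L+\log m)(kL+\log m))$ bits.
\item On graphs with polynomially many edges and integer capacities and costs of magnitude at most $W$, an exact \textbf{minimum cost flow} for integer demands takes $\tO(n\log^2W)$ bits, and an exact \textbf{maximum flow} takes $\tO(n\log W)$ bits.
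\end{enumerate}
The protocol is a randomized center-of-gravity method in which every cut is a single row of the constraint matrix. Apart from textbook optimization, its analysis needs only the standard moment bound for log-concave distributions.
\end{abstract}

\tableofcontents

\section{Introduction}

An instance of the minimum cost flow problem is a directed graph with $n$ vertices and $m$ edges, a capacity and a cost for every edge, and a demand for every vertex. One asks for the cheapest flow that meets the demands within the capacities. The maximum flow problem is a special case. Both are linear programs (LPs) with two-sided constraints,
\begin{equation}\label{eq:LP}
\opt=\min\{c^\top x \;:\; \mA^\top x=b,\ \ell\le x\le u\},
\end{equation}
where $\mA\in\R^{m\times n}$. For flows, $\mA$ is the incidence matrix and has one row per edge. In the sequential setting, flows with polynomially bounded integer data can be computed in almost-linear time \cite{CKL22}, and a recent preprint of Wice \cite{Wic26} gives near-linear time.

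In Yao's two-party model \cite{Yao79}, the rows of $\mA$ are divided between Alice and Bob, and only the bits they exchange are counted. For a simple graph with polynomially bounded data, sending every edge costs $\tO(n^2)$ bits. In the other direction, $\Omega(n)$ bits are necessary. Indeed, if Alice holds the edges out of the source and Bob those into the sink, then deciding whether any flow can be sent is set disjointness \cite{KS92}.

Cutting-plane methods work well in this model when the variables have no upper bounds. Vempala, Wang and Woodruff \cite{VWW20} applied them to linear programs. Blikstad, van den Brand, Efron, Mukhopadhyay and Nanongkai \cite{BBE22} used them to solve bipartite matching with $O(n\log^2n)$ bits, and left flows with edge capacities open.

Gholizadeh and Jiang \cite{GJ25} obtained $\tO(n^{1.5})$ bits for such flows, by way of a protocol for \eqref{eq:LP}. They simulate the interior-point method of van den Brand et al.\ \cite{BLL21}, using the protocols of Ghadiri et al.\ \cite{GLP24} for Lewis weights and spectral approximation. Van den Brand, Song and Weng \cite{BSW26} independently reached the same bound for flows through a streaming implementation of the same interior-point method. For undirected unweighted graphs, Buraczewski and Gawrychowski \cite{BG26} have since given a deterministic combinatorial protocol for maximum flow with $O(n^{1.5}\log n)$ bits. We know of no earlier bound with a smaller exponent.

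We show that a cutting-plane method can handle upper bounds after all. This gives a much shorter proof of the theorems of \cite{GJ25}, with better bounds.

\subsection{Our Results}

Each party holds some rows of $\mA$ and the matching entries of $c,\ell,u$, and both know $b$. As in \cite{GJ25}, randomness is shared, local computation is free, and each party outputs its own coordinates of the solution.

\begin{restatable}[Linear Programming]{theorem}{thmLP}\label{thm:LP}
Suppose that \eqref{eq:LP} is feasible, that the entries of $\mA,b,c,\ell,u$ are $L$-bit numbers, and that each row of $\mA$ has at most $k$ non-zeros. Let $0<\delta\le1$ and $\Lambda=L+\log(mn/\delta)$. There is a randomized two-party protocol that with high probability finds an $x$ with
\[
\|\mA^\top x-b\|_1\le\delta,\qquad \ell\le x\le u,\qquad c^\top x\le\opt+\delta,
\]
and communicates $O\big(n\Lambda\,(\Lambda+k(L+\log n))\log n\big)$ bits. For constant $\delta$ this is
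\[
\tO\big(n(L+\log m)(kL+\log m)\big).
\]
\end{restatable}

The bound in \cite[Theorem~1.1]{GJ25} is $\tO(n^{1.5}L^2(k+\log\kappa\log m)\log m)$, where $\kappa$ is the condition number of $\mA$. Since
\[
(L+\log m)(kL+\log m)\le 2L^2(k+\log m)\log m,
\]
Theorem~\ref{thm:LP} implies that result, saves a factor of $\sqrt n$, and removes $\kappa$. For flows, a deterministic rounding step makes the solution exact.

\begin{restatable}[Minimum Cost Flow]{theorem}{thmMCF}\label{thm:MCF}
Consider a directed graph with $n$ vertices, $m$ edges, integer demands, and integer capacities and costs of magnitude at most $W$. There is a randomized two-party protocol that with high probability finds an integral minimum cost flow, or correctly reports that no feasible flow exists. It communicates $O(n\log^2(mnW)\log n)$ bits, which is $\tO(n\log^2W)$ when $m\le n^{O(1)}$.
\end{restatable}

\begin{restatable}[Maximum Flow]{theorem}{thmMF}\label{thm:MF}
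Consider a directed graph with $n$ vertices, $m\le n^{O(1)}$ edges, and integer capacities at most $W$. There is a randomized two-party protocol that with high probability finds an integral maximum $s$-$t$ flow and communicates $\tO(n\log W)$ bits.
\end{restatable}

These imply Theorems 1.2 and 1.3 of \cite{GJ25}, which take $m=O(n^2)$, with $n$ in place of $n^{1.5}$. Our results concern the number of bits only. The protocol may use $\tO(n\Lambda)$ rounds, whereas the round complexity of the interior-point protocols scales with $\sqrt n$. Its local computation is not polynomial in $L$.

\paragraph{Related techniques.}
The protocol combines several known ideas. It starts from the center-of-gravity method \cite{Lev65,New65}, and replaces hard cuts by exponential weights on a convex body, as in online optimization \cite{Cov91,HAK07}. Correcting an exact reference gradient by one sampled term is the variance reduction of Johnson and Zhang \cite{JZ13}. Epochs of doubling length were used by Allen-Zhu and Yuan \cite{AY16}, and sampling according to the difference from the reference point by Carmon, Jin, Sidford and Tian \cite{CJST19}.

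The closest technique is that of Wice \cite{Wic26}. He also samples single edges to estimate a gradient in the vertex potentials, and he pays for the variance by adding the error of the stored tangents to the objective. The bend in our cuts (Section~\ref{sec:bottlenecks}) plays the same role, and we claim no priority for that idea. His algorithm runs accelerated coordinate descent over a congestion approximator, for a number of steps nearly linear in $m$. Here a volume argument bounds the number of transmitted rows by a quantity nearly linear in $n$, for any matrix.

\subsection{Organization}

Section~\ref{sec:prelim} states the conventions and the three standard facts we use. Section~\ref{sec:overview} explains the protocol informally. Section~\ref{sec:LP} gives the protocol and its full analysis, and proves Theorem~\ref{thm:LP}. Section~\ref{sec:flow} derives Theorems~\ref{thm:MCF} and~\ref{thm:MF}.

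\section{Preliminaries}\label{sec:prelim}

We assume $n\ge2$ and $m,k,L,W\ge1$. In complexity bounds, $\log t$ means $\log_2\max(t,2)$. As in \cite{GJ25}, $\tO$ hides powers of $\log n$ and $\log\log W$. \emph{With high probability} means with probability at least $1-n^{-\gamma}$, for any constant $\gamma$ fixed in advance. We write $a_i\in\R^n$ for row $i$ of $\mA$, $t_+$ for $\max(t,0)$, and $\avg_{z\in K}$ for the uniform average over a box $K$.

\paragraph{Bit Complexity.}
An $L$-bit number is an integer multiple of $2^{-L}$ of magnitude at most $2^L$. A row with at most $k$ non-zero entries of this kind is described by $O(k(L+\log n))$ bits.

\paragraph{Log-Concave Distributions.}
A distribution on $\R^n$ is log-concave if it has a density proportional to $e^{-H}$ on a convex set, with $H$ convex, and equal to zero elsewhere.

\begin{fact}[{Borell's moment bound \cite{Bor74}; see \cite[Section 2.4]{BGVV14}}]\label{fact:borell}
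There is an absolute constant $C\ge1$ such that, for every log-concave distribution $\mu$ on $\R^n$, every affine function $v$, and every integer $p\ge1$,
\[
\E_\mu|v|^p\le p!\,\big(C\,\E_\mu|v|\big)^p.
\]
\end{fact}

The usual form is $(\E_\mu|v|^p)^{1/p}\le O(p)\,\E_\mu|v|$ for linear $v$. Translating $\mu$ and using $p^p\le e^pp!$ gives the form above.

\paragraph{Saddle Points and Integrality.}
We also use two textbook results.

\begin{fact}[Minimax theorem \cite{Roc70}]\label{fact:minimax}
Let $X\subseteq\R^m$ and $Y\subseteq\R^n$ be non-empty, compact and convex. Let $\cL$ be continuous on $X\times Y$, concave in $x$ and convex in $y$. Then some $(x^*,y^*)\in X\times Y$ satisfies $\cL(x,y^*)\le\cL(x^*,y^*)\le\cL(x^*,y)$ for all $x\in X$ and $y\in Y$.
\end{fact}

\begin{fact}[{\cite[Chapter 19]{Sch86}}]\label{fact:TU}
If $\mA$ is the incidence matrix of a directed graph, then $[\mA^\top,-\mI,\mI]$ is totally unimodular. A polyhedron defined by totally unimodular equations with integer right-hand sides, and by integer bounds on the variables, has only integral vertices.
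\end{fact}

\paragraph{Two-Party Communication Model.}
The parameters in each theorem are known to both parties. Alice's rows are numbered first, so $O(\log m)$ bits tell both who owns each index. A party may evaluate any function of its input, the shared random numbers and the messages so far. In particular, it may compute exactly with real numbers. Messages are finite bit strings, and the bounds in our theorems hold for every outcome of the randomness.

\section{Technical Overview}\label{sec:overview}

This section is informal, and the proofs do not depend on it. We take all data to be polynomially bounded.

\subsection{The Center-of-Gravity Method}

The Lagrangian dual of \eqref{eq:LP} is a convex problem in $n$ variables $y$. Given $y$, each party can compute its own coordinates of the best primal response $x$, and $\mA^\top x-b$ is a subgradient at $y$. The center-of-gravity method keeps a convex set containing the dual optimum $y^*$ and cuts it through its centroid, using this subgradient as the normal. Each cut removes a constant fraction of the volume, so $\tO(n)$ cuts suffice. But a subgradient is a sum of up to $m$ rows and takes $n$ numbers to send, so the total cost is $\tO(n^2)$.

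\subsection{Main Bottlenecks and How to Remove Them}\label{sec:bottlenecks}

\paragraph{Subgradients are dense.}
We keep a primal reference point $w$ for which both parties know $\mA^\top w-b$. The rest of the subgradient is $\sum_i(x_i-w_i)a_i$, and we sample single terms of this sum. A cut along one sampled row might remove $y^*$. We therefore replace the convex set by a weight function $e^{-H}$ and only reweight points.

\paragraph{Unbiased updates remove no weight.}
Let $y$ be the centroid of the current weights. The natural update adds to $H$ a multiple of $v_i(z)=(x_i-w_i)a_i^\top(z-y)$. This function has mean zero, so by Jensen's inequality the total weight cannot decrease. We bend it, and add a multiple of $v_i+\frac12(v_i)_+$ instead. At the right scale, this \emph{soft cut} removes a constant fraction of the total weight.

\paragraph{The bend harms the optimum.}
Let $\gap(x)\ge0$ measure how far $x$ is from being a best response to $y^*$. Up to a common factor, the bend raises $H(y^*)$ by at most $\frac12\gap(w)$ in expectation, while the unbiased part lowers it by at least $\gap(x)$. We work in epochs of doubling length and let $w$ be the average of $x$ over the previous epoch. The gain in each epoch then pays for the harm in the next. Points near $y^*$ keep their weight, which limits the number of soft cuts in $T$ steps to $O(n\log T)$ in expectation.

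\paragraph{Convergence is slow.}
Our error bound decays only like $(\log T)/\sqrt T$, so we take $T$ to be a large polynomial. This is affordable because almost all steps make no cut, and the parties carry out those steps without communicating.

\section{Communication Complexity of Linear Programming}\label{sec:LP}

This section proves the following theorem.

\thmLP*

We move the equations into the objective, so no feasible starting point is needed. Let $Q$ be a number known to both parties that bounds $m$, $n$ and the magnitudes of all entries of $\mA,b,c,\ell,u$. Assume $\ell\le u$, and set
\[
X=\{x\in\R^m:\ell\le x\le u\},\qquad P(x)=c^\top x+Q\,\|\mA^\top x-b\|_1 .
\]
All three theorems follow from the next statement, which does not require \eqref{eq:LP} to be feasible.

\begin{proposition}\label{prop:main}
Suppose that each vector $\pm a_i$ can be sent in $S$ bits, and let $0<\beta<1$. There is a protocol that communicates $O\big(n\log Q\,(S+\log Q)\log(1/\beta)\big)$ bits and, with probability at least $1-\beta$, finds $x\in X$ with $P(x)\le\min_XP+3/Q$.
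\end{proposition}

\subsection{The Gap Function and Soft Cuts}

Let $Y=[-Q,Q]^n$ and $\lambda=Q^{-5}$. On $X\times Y$ define the regularized Lagrangian
\[
\cL(x,y)=y^\top(\mA^\top x-b)-c^\top x-\lambda\|x\|_2^2 .
\]
For fixed $y$, this is a constant plus a sum of strictly concave functions of the single coordinates $x_i$. So it has a unique maximizer over $X$, whose $i$-th coordinate the owner of row $i$ can compute from $y$.

For the analysis, fix a saddle point $(x^*,y^*)$ as in Fact~\ref{fact:minimax}, and put
\[
\gap(x)=\cL(x^*,y^*)-\cL(x,y^*).
\]
This function is convex and non-negative on $X$.

\begin{lemma}\label{lem:gap}
If $w\in X$ and $\gap(w)\le Q^{-19}$, then $P(w)\le\min_XP+1/Q$.
\end{lemma}

\begin{proof}
We have $\min_{y\in Y}\cL(x,y)=-P(x)-\lambda\|x\|_2^2$, and the saddle-point inequalities show that $x^*$ maximizes this over $X$. Hence $P(x^*)\le\min_XP+\lambda mQ^2\le\min_XP+Q^{-2}$.

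The quadratic $\cL(\cdot,y^*)$ has Hessian $-2\lambda\mI$ and is maximized over $X$ at $x^*$. Thus $\gap(w)\ge\lambda\|w-x^*\|_2^2$, and so $\|w-x^*\|_\infty\le Q^{-7}$. It follows that
\[
P(w)-P(x^*)\le\sum_{i=1}^m\big(|c_i|+Q\|a_i\|_1\big)\,Q^{-7}\le2Q^{-3}.
\]
Finally, $Q^{-2}+2Q^{-3}\le1/Q$ because $Q\ge n\ge2$.
\end{proof}

With $C$ from Fact~\ref{fact:borell}, define
\[
\eps=\frac1{36C^2},\qquad \rho(t)=t+\tfrac12t_+ .
\]
The function $\rho$ is convex, and $\rho(\alpha t)=\alpha\rho(t)$ for $\alpha\ge0$.

\begin{lemma}[Soft Cut]\label{lem:cut}
Let $\mu$ be log-concave, and let $v$ be affine with $\E_\mu v=0$ and $\E_\mu|v|=1$. Then $\E_\mu e^{-\eps\rho(v)}\le e^{-\eps/8}$.
\end{lemma}

\begin{proof}
The hypotheses give $\E_\mu v_+=\frac12$, so $\E_\mu\rho(v)=\frac14$. Expand the exponential, and apply $|\rho(v)|\le\frac32|v|$ and Fact~\ref{fact:borell}:
\[
\E_\mu e^{-\eps\rho(v)}\le1-\frac\eps4+\sum_{p\ge2}\Big(\frac{3C\eps}2\Big)^p\le1-\frac\eps4+\frac92C^2\eps^2=1-\frac\eps8.\qedhere
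\]
\end{proof}

\subsection{The Soft Cutting Algorithm}

Let $T=2^J$ be a power of two, to be chosen polynomial in $Q$. Set
\[
D=6Q^5,\qquad \eta=\frac{\eps}{D\sqrt T}.
\]
Algorithm~\ref{alg:main} runs for $J$ \emph{epochs}, with $T-1$ \emph{steps} in total. Both parties know the function $H:Y\to\R$, and hence $\mu$ and $y$. Each knows only its own coordinates of $x$ and $w$.

\begin{algorithm2e}[ht]
\caption{Soft cutting}\label{alg:main}
\DontPrintSemicolon
$H\gets0$ and $w\gets\ell$.\;
\For{epoch $j=0,\dots,J-1$}{
  The parties exchange their contributions to $\mA^\top w$, rounded to the nearest multiples of $1/T$. Both obtain the same $g$ with $\|g-(\mA^\top w-b)\|_\infty\le1/T$.\label{line:sync}\;
  \For{$2^j$ steps}{
    Let $\mu$ be the distribution on $Y$ with density proportional to $e^{-H}$.\;
    Let $y$ be the mean of $\mu$, and let $x$ maximize $\cL(\cdot,y)$ over $X$.\;
    Define $v_0(z)=g^\top(z-y)$. For $1\le i\le m$, define $v_i(z)=(x_i-w_i)\,a_i^\top(z-y)$ and $\sigma_i=\E_\mu|v_i|$.\;
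    Draw $i$ uniformly from $\{0,1,\dots,m\}$, using shared randomness.\;
    \eIf{$i=0$}{
      $H\gets H+\eta v_0$.\label{line:drift}\;
    }{
      With probability $\eta\sigma_i/\eps$, the owner of row $i$ \emph{announces} $\sign(x_i-w_i)\,a_i$ and both parties set $H\gets H+\eps\rho(v_i/\sigma_i)$.\label{line:cut}\;
    }
  }
  $w\gets$ the average of the $2^j$ vectors $x$ of this epoch.\;
}
\Return $w$.\;
\end{algorithm2e}

Only convex functions are added to $H$, so $\mu$ is always log-concave. Also $y\in Y$, $w\in X$, and every $v_i$ has mean zero under $\mu$.

We record some crude bounds. For $x'\in X$ and $z,z'\in Y$ we have $\|\mA^\top x'-b\|_1\le2Q^4$ and $\|z-z'\|_\infty\le2Q$. Consequently $|\cL|\le3Q^5$ on $X\times Y$, and
\begin{equation}\label{eq:bounds}
\gap(x')\le D,\qquad |\cL(x',z)-\cL(x',z')|\le D,\qquad |v_i(z)|\le D\quad(0\le i\le m).
\end{equation}
In particular $\eta\sigma_i/\eps\le1$, so line~\ref{line:cut} uses a valid probability. Each step has finitely many outcomes, so expectations over a run are finite sums.

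\begin{lemma}\label{lem:bits}
A run with $R$ announcements can be carried out with $O\big(R(S+\log T)+n\log T\log(QT)\big)$ bits.
\end{lemma}

\begin{proof}
Line~\ref{line:sync} costs $O(n\log(QT))$ bits per epoch. An announced vector $a$ determines the update in line~\ref{line:cut}, because
\[
\frac{v_i(z)}{\sigma_i}=\frac{a^\top(z-y)}{\E_{z'\sim\mu}|a^\top(z'-y)|}.
\]

It remains to skip the silent steps. Fix the shared random numbers of all steps in advance. As long as nobody announces, the evolution of $H$ within an epoch depends only on common knowledge. At the start of an epoch, and after each announcement, each party therefore simulates the rest of the epoch on the assumption that the other stays silent. It sends the number of the first step at which it would announce, or says that there is none. This costs $O(\log T)$ bits.

Both simulations are correct up to the earlier reported step. The party who reported it makes the announcement, and both continue from there. Ties cannot occur, since a step involves only one row. If neither party reports a step, both simulations are correct to the end of the epoch.
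\end{proof}

\subsection{Bounding the Announcements and the Gap}

Let $B=y^*+(Y-y^*)/T$. This box lies in $Y$ and has a $T^{-n}$ fraction of its volume. Since $\cL$ is affine in its second argument, \eqref{eq:bounds} gives
\begin{equation}\label{eq:near}
|\cL(x',z)-\cL(x',y^*)|\le D/T\qquad\text{for all }x'\in X,\ z\in B.
\end{equation}

\begin{lemma}[One Step]\label{lem:step}
Fix $z\in B$. Conditioned on the run so far, the expected increase of $H(z)$ in a step is at most
\[
\frac{\eta}{m+1}\Big(\frac12\gap(w)-\gap(x)+\frac{3D}T\Big).
\]
\end{lemma}

\begin{proof}
Given that row $i\ge1$ is drawn, the expected increase is $(\eta\sigma_i/\eps)\cdot\eps\rho(v_i(z)/\sigma_i)=\eta\rho(v_i(z))$. The last expression is also correct when $\sigma_i=0$, since $v_i$ then vanishes identically. So the expected increase in the step equals
\begin{equation}\label{eq:increase}
\frac\eta{m+1}\Big(\sum_{i=0}^mv_i(z)+\frac12\sum_{i=1}^mv_i(z)_+\Big).
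\end{equation}

The first sum is $(g+\mA^\top(x-w))^\top(z-y)$, and the rounding in $g$ contributes at most $2Qn/T\le D/T$ to it. The choice of $x$ gives $\cL(x,y)\ge\cL(x^*,y)\ge\cL(x^*,y^*)$. Using this and \eqref{eq:near},
\[
\sum_{i=0}^mv_i(z)\le(\mA^\top x-b)^\top(z-y)+\frac DT=\cL(x,z)-\cL(x,y)+\frac DT\le-\gap(x)+\frac{2D}T .
\]

For the second sum, define $x'\in X$ by $x'_i=x_i$ if $v_i(z)>0$, and $x'_i=w_i$ otherwise. Since $x$ maximizes $\cL(\cdot,y)$ in each coordinate separately, $\cL(x',y)\ge\cL(w,y)$. Together with \eqref{eq:near}, this gives
\begin{align*}
\sum_{i=1}^mv_i(z)_+=(x'-w)^\top\mA(z-y)
&=\big[\cL(x',z)-\cL(w,z)\big]-\big[\cL(x',y)-\cL(w,y)\big]\\
&\le\cL(x',y^*)-\cL(w,y^*)+\frac{2D}T\;\le\;\gap(w)+\frac{2D}T .
\end{align*}
Substituting both bounds into \eqref{eq:increase} proves the lemma.
\end{proof}

A single inequality now controls both the communication and the error.

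\begin{lemma}\label{lem:potential}
The number $R$ of announcements and the output $w$ of Algorithm~\ref{alg:main} satisfy
\[
\frac\eps8\,\E R+\frac{\eps\sqrt T}{2(m+1)D}\,\E\gap(w)\le n\ln T+2 .
\]
\end{lemma}

\begin{proof}
We bound the total weight $Z=\avg_{z\in Y}e^{-H(z)}$ at the end of the run from both sides.

\emph{Upper bound.} Initially $Z=1$, and adding a function $h$ to $H$ multiplies $Z$ by $\E_\mu e^{-h}$. For an announcement, this factor is at most $e^{-\eps/8}$ by Lemma~\ref{lem:cut}. In line~\ref{line:drift}, $h=\eta v_0$ has mean zero and $|h|\le1/\sqrt T$. There the factor is at most $1+1/T$, because $e^{-t}\le1-t+t^2$ for $|t|\le1$. As there are fewer than $T$ steps, every run ends with
\begin{equation}\label{eq:upper}
\ln Z\le1-\eps R/8 .
\end{equation}

\emph{Lower bound.} Restricting the integral to $B$ and applying Jensen's inequality gives
\begin{equation}\label{eq:lower}
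\ln Z\ge-n\ln T-\avg_{z\in B}H(z).
\end{equation}
Let $w_j$ be the value of $w$ during epoch $j$, and let $w_J$ be the output. By convexity of $\gap$,
\[
\sum_{\text{steps of epoch }j}\Big(\frac12\gap(w_j)-\gap(x)\Big)\le2^{j-1}\gap(w_j)-2^j\gap(w_{j+1}).
\]
Over $j=0,\dots,J-1$, the right side telescopes to $\frac12\gap(w_0)-\frac T2\gap(w_J)$. Now sum Lemma~\ref{lem:step} over all steps, and use $\gap(w_0)\le D$ and $\eta D\le\eps\le\frac14$. For each $z\in B$, the final $H$ satisfies
\[
\E H(z)\le\frac\eta{m+1}\Big(4D-\frac T2\,\E\gap(w_J)\Big)\le1-\frac{\eps\sqrt T}{2(m+1)D}\,\E\gap(w_J).
\]
The box $B$ is not random, so we may average this over $z\in B$. Combining the result with the expectations of \eqref{eq:upper} and \eqref{eq:lower} proves the lemma.
\end{proof}

\subsection{Proof of Correctness and Complexity}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
Both terms on the left of Lemma~\ref{lem:potential} are non-negative. Hence
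\[
\E R\le\frac8\eps(n\ln T+2)\qquad\text{and}\qquad\E\gap(w)=O\Big(\frac{Q^7\log T}{\sqrt T}\Big).
\]
Choose $T=Q^{O(1)}$ so that the second bound is at most $Q^{-19}/4$. Abandon the run, and output $\ell$, if the number of announcements is about to exceed $32(n\ln T+2)/\eps$. By Lemma~\ref{lem:bits}, a run then costs $O(n\log Q\,(S+\log Q))$ bits. By Markov's inequality, applied twice, with probability at least $\frac12$ the run finishes and $\gap(w)\le Q^{-19}$. In that case $P(w)\le\min_XP+1/Q$ by Lemma~\ref{lem:gap}.

Make $\lceil\log(1/\beta)\rceil$ independent runs. For each output $w$, the parties exchange their contributions to $c^\top w$ and $\mA^\top w$, rounded to the nearest multiples of $Q^{-4}$. This takes $O(n\log Q)$ bits and determines $P(w)$ to within $1/Q$. They keep the output with the smallest estimate. If any run succeeded, which has probability at least $1-\beta$, its value is at most $\min_XP+3/Q$.
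\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:LP}]
Apply Proposition~\ref{prop:main} with $Q=3mn4^L/\delta$, $S=O(k(L+\log n))$ and $\beta=n^{-\gamma}$. Since $\log Q=O(\Lambda)$, the communication is as claimed. Feasibility of \eqref{eq:LP} gives $\min_XP\le\opt$. So with high probability the output $x\in X$ satisfies
\[
c^\top x+Q\|\mA^\top x-b\|_1\le\opt+3/Q\le\opt+\delta .
\]
This bounds the cost. Moreover, $|c^\top x|$ and $|\opt|$ are at most $m4^L$, so $\|\mA^\top x-b\|_1\le(2m4^L+1)/Q\le\delta$.
\end{proof}

\section{Communication Complexity of Minimum Cost Flow}\label{sec:flow}

Let $\mA$ be the incidence matrix of the graph: the row of an edge has $+1$ at its head and $-1$ at its tail. Minimum cost flow is \eqref{eq:LP} with $\ell=0$, capacities $u$, costs $c$ and demands $b$. An announcement is now just an ordered pair of vertices, so $S=O(\log n)$.

\thmMCF*

If $\|b\|_\infty>mW$, both parties know that the instance is infeasible. Otherwise we take $Q=4mnW^2$ and define $X$ and $P$ as in Section~\ref{sec:LP}.

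\subsection{Analysis Tools}

\begin{lemma}[Rounding]\label{lem:round}
Given $x\in X$ with $P(x)<\min_XP+1$, the parties can deterministically find an integral minimizer $\hat x$ of $P$ over $X$, and both learn $\mA^\top\hat x$, using $O(n\log Q)$ bits.
\end{lemma}

\begin{proof}
Minimizing $P$ over a box amounts to minimizing $c^\top x+Q\mathbf 1^\top(p+q)$ over $x$ in the box and $p,q\ge0$ with $\mA^\top x-p+q=b$. By Fact~\ref{fact:TU}, $P$ therefore has an integral minimizer on every box with integer bounds. It also takes integer values at integral points, so $\min_XP$ is an integer.

Alice considers the polytope of all assignments to her edges that respect the capacities and leave her contribution to $\mA^\top x$ unchanged. She replaces her part of $x$ by a cheapest vertex of this polytope, and Bob does the same. This does not increase $P(x)$. Each polytope is cut out of a box by $n$ equations, so each party now has at most $n$ edges with $0<x_e<u_e$. Call these edges \emph{free}.

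The parties exchange the endpoints, capacities and costs of the free edges. They also exchange the contributions of their remaining edges to $\mA^\top x$, which are integer vectors. This takes $O(n\log Q)$ bits. Both can now minimize $P$ over the free coordinates with the others held fixed, and they take the lexicographically first integral minimizer $\hat x$. Then $P(\hat x)\le P(x)<\min_XP+1$. Since $P(\hat x)$ and $\min_XP$ are integers, they are equal.
\end{proof}

\subsection{Proof of Correctness and Complexity}

\begin{proof}[Proof of Theorem~\ref{thm:MCF}]
Since $3/Q<1$, Proposition~\ref{prop:main} and Lemma~\ref{lem:round} give an integral minimizer $\hat x$ of $P$ with probability at least $1-\beta$, using
\begin{equation}\label{eq:flowcost}
O\big(n\log^2(mnW)\log(1/\beta)\big)\text{ bits.}
\end{equation}
On feasible flows, $P$ equals the cost and is at most $mW^2$. If $\mA^\top\hat x=b$, then $\hat x$ is therefore a minimum cost flow. Otherwise $\|\mA^\top\hat x-b\|_1\ge1$, so $\min_XP=P(\hat x)\ge Q-mW^2>mW^2$, and no feasible flow exists. Both parties can tell which case holds. Taking $\beta=n^{-\gamma}$ finishes the proof.
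\end{proof}

\subsection{Communication Complexity of Maximum Flow}

As in \cite{BLL21,GJ25}, scaling the capacities saves a factor of $\log W$. We use Gabow's bit scaling \cite{Gab85}.

\thmMF*

\begin{proof}
Let $h=\lfloor\log_2W\rfloor+1$ and $u^{(j)}=\lfloor u/2^j\rfloor$. The zero flow is maximum for $u^{(h)}=0$. For $j=h-1,\dots,0$, we turn an integral maximum flow $x$ for $u^{(j+1)}$ into one for $u^{(j)}$.

The flow $2x$ is feasible for $u^{(j)}$. Every entry of $u^{(j)}-2u^{(j+1)}$ is $0$ or $1$, so a minimum cut for $u^{(j+1)}$ now has residual capacity at most $m$. The residual graph of $2x$ thus has maximum flow value at most $m$. An acyclic flow of that value puts at most $m$ units on each edge, so capping all residual capacities at $m$ does not change the value.

Each party builds the capped residual edges of its own edges and gives them cost $0$. Alice adds an edge from $t$ to $s$ with capacity $m$ and cost $-1$. With all demands zero, an integral minimum cost flow in this graph yields a maximum residual flow. Each party augments $2x$ by it on its own edges.

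This instance has at most $2m+1$ edges and data of magnitude at most $m$. Apply \eqref{eq:flowcost} with $\beta=n^{-\gamma}/h$ in each of the $h$ phases. All phases succeed with probability at least $1-n^{-\gamma}$, and the total cost is $O(hn\log^2(mn)\log(nh))=\tO(n\log W)$ bits.
\end{proof}

\end{document}
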